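\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vectorize}{v}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\halt}{\mathsf{h}}

\begin{document}

\title{Width equal to dataset size is a sharp computability threshold for two-layer linear Bayesian neural networks with many outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic theory of linear Bayesian neural networks largely relies on keeping either the number of outputs or the number of examples finite. Here, we study two-layer networks at finite temperature when the width $n$, the dataset size $p$, and the input and output dimensions all grow proportionally. For $p\le n$, well-conditioned inputs, and targets with bounded Gram matrix, we prove that posterior samples of the training outputs are approximated to any fixed accuracy by a dimension-independent trace polynomial in the data and Gaussian noise. Consequently, in Gaussian teacher-student models with block covariances and more input dimensions than examples, the free energy and test error converge to computable limits. For every fixed ratio $p/n>1$, no algorithm computes these asymptotics from the covariances and the output-to-width ratio. Deciding whether the relative test error is eventually below $0.01$ or above $0.99$ is then as hard as the halting problem. The hard instances have anisotropic covariances and a small, instance-dependent output-to-width ratio.
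\end{abstract}

\begin{IEEEkeywords}
Bayesian inference, neural networks, random matrices, computability
\end{IEEEkeywords}

\section{Introduction}

A theory of Bayesian neural networks should explain how architecture shapes prediction. At infinite width the answer is Gaussian process regression \cite{neal}, and linear Bayesian neural networks ($\ell$BNNs) are the standard model in which to go further. Zavatone-Veth and Pehlevan \cite{zvp} showed that an $\ell$BNN is a mixture of Gaussian processes over a scale matrix that couples its outputs, and used this to connect the known limits. In each of those limits either the output dimension \cite{li} or the dataset size \cite{aitchison} stays finite, so the problem reduces to a finite-dimensional integral. Later solutions also keep the output dimension finite \cite{zvtp,hanin,bassetti}.

The limit in which width, dataset size, and output dimension diverge together was left open in \cite[\S V-E]{zvp}, where a random-design teacher-student model was proposed as its natural setting. With an isotropic input Gram matrix, the problem is one of extensive-rank matrix denoising and can be approached through spherical integrals \cite{barbier,maillard}. A random design at finite temperature destroys the rotational invariance on which that approach depends.

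We determine when this limit can be solved for two-layer networks of width $n$ trained on $p$ examples:
\begin{enumerate}
\item For $p\le n$ and bounded, well-conditioned data, we show that a fixed number of matrix products and traces suffices to sample the posterior over training outputs to any fixed accuracy (Theorem~\ref{thm:wide}). For Gaussian teacher-student data with block covariances, the free energy and test error therefore have computable limits, at every finite temperature and every output-to-width ratio (Corollary~\ref{cor:limit}).

\item For every fixed $p/n>1$, we show that no algorithm computes these asymptotics for all covariances and output-to-width ratios (Theorem~\ref{thm:narrow}). It is undecidable whether the network learns its teacher almost perfectly or does essentially no better than the zero predictor. This is an effect of scale-averaging, as maximum a posteriori estimation in the same networks is equivalent to a convex problem.
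\end{enumerate}

\section{Setup}\label{sec:setup}

We write $\Vert\cdot\Vert$ for the Euclidean or Frobenius norm, $\Vert\cdot\Vert_{\op}$ for the operator norm, $\Vert A\Vert_H^2=\tr A^\top HA$, and $\etr=\exp\tr$. We set $|A|=n^{-1/2}\Vert A\Vert$, and let $\mathcal{W}$ be the $2$-Wasserstein distance for this norm. A \emph{standard} matrix has independent centered Gaussian entries of variance $1/n$, circularly symmetric if complex.

The network is $x\mapsto W_2W_1x$, with $W_1\in\R^{n\times n_0}$ and $W_2\in\R^{m\times n}$. Under the prior, their entries are independent centered Gaussians of variances $1/n_0$ and $1/n$, respectively. For inputs $X\in\R^{p\times n_0}$ and targets $Y\in\R^{p\times m}$, let $G=XX^\top/n_0$ and $F=XW_1^\top W_2^\top$. The likelihood is $\exp(-\beta\Vert F-Y\Vert^2/2)$ with $0<\beta<\infty$. We denote its prior mean by $Z$ and posterior averages by $\langle\cdot\rangle$. Let $\varpi$ be the Wishart law of the scale matrix $L=W_2W_2^\top$, and let $\vectorize$ be row-major vectorization. Integrating out $W_1$ gives \cite{zvp}
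\begin{equation}\label{eq:scale}
Z=\E_{L\sim\varpi}\det(\Gamma_L)^{-1/2}\exp\Big(-\frac\beta2\vectorize(Y)^\top\Gamma_L^{-1}\vectorize(Y)\Big),\qquad \Gamma_L=I+\beta G\otimes L .
\end{equation}
Throughout, $\beta$ and the ratios
\begin{equation}
\alpha=p/n,\qquad \gamma=m/n,\qquad \lambda=n_0/n>\alpha
\end{equation}
are fixed positive rationals, and $n\to\infty$ through values for which all dimensions are integers.

A \emph{teacher-student model} is specified by rational $b\times b$ matrices $\Sigma\succ0$ and $0\ne\Omega\succeq0$. With $N=n_0/b$, the rows of $X$ are drawn from $\mathcal{N}(0,\Sigma\otimes I_N)$ and the columns of $B\in\R^{n_0\times m}$ from $\mathcal{N}(0,\Omega\otimes I_N/n_0)$, all independently. The targets are $Y=XB$. With $\hat B=\langle W_1^\top W_2^\top\rangle$, the free energy and the relative test error of the mean predictor are
\begin{equation}
f_n=-\frac1{n^2}\E\log Z,\qquad e_n=\frac{\E\Vert\hat B-B\Vert^2_{\Sigma\otimes I}}{\E\Vert B\Vert^2_{\Sigma\otimes I}} .
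\end{equation}
The random variables averaged here have polynomially bounded second moments, so events of exponentially small probability can be ignored. We use the usual bounds on the extreme singular values of Gaussian matrices \cite{ds} without further comment.

A quantity is \emph{computable} from some parameters if one algorithm, given them and a rational $\eta>0$, returns it to within $\eta$. A \emph{trace polynomial} in a list of matrices is a rational linear combination of terms $w_0\prod_j n^{-1}\tr w_j$, where the $w_j$ are conformable products of those matrices and their adjoints. Its coefficients do not depend on $n$.

\section{Solvability of wide $\ell$BNNs: $p\le n$}\label{sec:wide}

\subsection{The posterior as a trace polynomial}

Our first result makes no distributional assumption on the data.

\begin{theorem}\label{thm:wide}
Let $\alpha\le1$, and let $R,\eta>0$ be rational. From $(\alpha,\gamma,\beta,R,\eta)$ one can compute a trace polynomial $P$ with the following property. For all large $n$ and all data with $R^{-1}I\preceq G\preceq RI$ and $\Vert Y\Vert_{\op}\le R\sqrt n$, a posterior sample $F$ can be coupled with a fixed number of independent standard $p\times m$ matrices $\xi_1,\xi_2,\ldots$ so that
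\begin{equation}\label{eq:sampler}
\E\big\Vert F-\sqrt n\,P(G,Y/\sqrt n,\xi_1,\xi_2,\ldots)\big\Vert^2\le\eta n^2 .
\end{equation}
Moreover, uniformly over two such datasets with the same inputs,
\begin{equation}\label{eq:lip}
\Vert\langle F\rangle_Y-\langle F\rangle_{Y'}\Vert\le2\Vert Y-Y'\Vert+o(n).
\end{equation}
\end{theorem}

The natural scale of $\Vert Y\Vert$ is $n$, so \eqref{eq:lip} excludes jumps of the mean predictor as the targets vary. The theorem also determines the mean of the feature kernel $K=XW_1^\top W_1X^\top/n$ in normalized trace norm, because Gaussian integration by parts gives $\langle K\rangle=G+(\beta/n)G\langle(Y-F)F^\top\rangle$.

\begin{corollary}\label{cor:limit}
In every teacher-student model with $\alpha\le1$, both $f_n$ and $e_n$ converge. Their limits are computable from $(\alpha,\gamma,\lambda,\beta,\Sigma,\Omega)$.
\end{corollary}

\begin{proof}
Since $\lambda>\alpha$ and $\Sigma\succ0$, the hypotheses of Theorem~\ref{thm:wide} hold for a computable $R$, outside an event of exponentially small probability. We have $\hat B=n_0^{-1}X^\top G^{-1}\langle F\rangle$. Replace $G^{-1}$ by a polynomial in $G$ and $F$ by $\sqrt nP$, using two independent copies of the noise to square the mean. This approximates $e_n$ and $n^{-2}\E\langle\Vert F-Y\Vert^2\rangle$, to any prescribed accuracy, by expected products of normalized traces of words in Gaussian matrices and fixed block matrices. By Wick's theorem, these converge to explicit finite sums. Finally, $2f_n$ is the integral of $n^{-2}\E\langle\Vert F-Y\Vert^2\rangle$ over inverse temperatures in $(0,\beta)$. The integrand is nonincreasing and bounded by its prior value, so its Riemann sums converge at a known rate, uniformly in $n$.
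\end{proof}

\subsection{A variance bound for complex networks}

To prove Theorem~\ref{thm:wide}, we compare the network with its complex counterpart. Put $\theta=1/2$ over $\R$ and $\theta=1$ over $\C$. For $T\succ0$, let $q_T$ be the density of
\begin{equation}\label{eq:channel}
y=UV+T^{1/2}\Xi,
\end{equation}
where $U$, $V$, and $\Xi$ are independent standard matrices of sizes $p\times n$, $n\times m$, and $p\times m$. Over $\R$, the posterior of $F$ is the conditional law of $\sqrt nG^{1/2}UV$ given $y=G^{-1/2}Y/\sqrt n$, with $T=(\beta G)^{-1}$. Writing $C=UU^*+T$, we have $q_T(y)\propto\E\det(C)^{-\theta m}\etr(-\theta n\,y^*C^{-1}y)$. Hence
\begin{equation}\label{eq:score}
-\nabla\log q_T=2\theta nS_T,\qquad S_T(y)=\langle C^{-1}\rangle y,\qquad \langle UV\rangle=y-TS_T(y).
\end{equation}
The derivative $S_T'$ of this score is symmetric as a real-linear map, with quadratic form
\begin{equation}\label{eq:hess}
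\re\tr E^*S_T'[E]=\langle\tr E^*C^{-1}E\rangle-2\theta n\var(\re\tr y^*C^{-1}E).
\end{equation}
In either field this is at most $\tr E^*T^{-1}E$. The essential point is a matching lower bound.

\begin{lemma}\label{lem:hormander}
Over $\C$, if $p\le n$, then $\lvert\re\tr E^*S_T'[E]\rvert\le\tr E^*T^{-1}E$ for all $m$, $T\succ0$, $y$, and $E$.
\end{lemma}

\begin{proof}
As $p\le n$, the posterior density of $C$ on $\{C\succ T\}$ is proportional to
\[
\det(C-T)^{n-p}\det(C)^{-m}\etr(-nC)\etr(-ny^*C^{-1}y).
\]
Write $C^{-1}=h^*h$ with $h\in\C^{p\times p}$. The measure $\lvert\det h\rvert^{-4p}dh$ pushes forward to a multiple of $dC$. The posterior is thus the image of a density proportional to $e^{-\varphi}$ on $\mathcal{D}=\{h: hTh^*\prec I,\ \det h\ne0\}$, where
\begin{equation}\label{eq:phi}
\varphi(h)=n\Vert hy\Vert^2+n\Vert h^{-1}\Vert^2-(n-p)\log\det(I-hTh^*)+(n+p-m)\log\lvert\det h\rvert^2 .
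\end{equation}
The set $\mathcal{D}$ is a bounded convex domain with a complex hypersurface removed, so it is connected and pseudoconvex. The second term of $\varphi$ is strictly plurisubharmonic, and the fourth is pluriharmonic. The third is plurisubharmonic because $n\ge p$ and $-\log\det(I-zz^*)$ is a potential for the Bergman metric of the matrix ball. The Levi form of $\varphi$ in a direction $\dot h$ is therefore at least $n\Vert\dot hy\Vert^2$.

We now use H\"ormander's estimate \cite{hormander}. For a smooth strictly plurisubharmonic weight on a pseudoconvex domain, it states that
\[
\int|u-\mathsf{P}u|^2e^{-\varphi}\le\int|\bar\partial u|_\varphi^2\,e^{-\varphi},
\]
where $\mathsf{P}$ is the orthogonal projection of $L^2(e^{-\varphi})$ onto holomorphic functions and $|\cdot|_\varphi$ is dual to the Levi form. Take the bounded function $u(h)=\tr[(hy)^*hE]=\tr y^*C^{-1}E$. Its antiholomorphic derivative in the direction $\dot h$ is $\tr[(\dot hy)^*hE]$, so $|\bar\partial u|^2_\varphi\le\Vert hE\Vert^2/n$.

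Left multiplication by a unitary matrix preserves $\mathcal{D}$, $\varphi$, and $u$, and hence $\mathsf{P}u$. The derivative of $\mathsf{P}u$ thus vanishes along $Ah$ for every anti-Hermitian $A$. These directions span the tangent space over $\C$, so $\mathsf{P}u$ is constant. We conclude that $\var(\re u)\le n^{-1}\langle\tr E^*C^{-1}E\rangle$. Insert this in \eqref{eq:hess} and use $C\succeq T$.
\end{proof}

\subsection{From complex to real networks}\label{sec:transfer}

We do not have a finite-size version of Lemma~\ref{lem:hormander} over $\R$. Instead, we add anisotropic noise in small steps and show that the two fields agree asymptotically after each step. Fix rationals $\epsilon,R_0>0$. For $0\preceq D\preceq R_0I$, let $q_s$ and $S_s$ correspond to $T=\epsilon I+sD^2$. By Lemma~\ref{lem:hormander}, $S_s^{\C}$ is $\epsilon^{-1}$-Lipschitz in $y$. By conjugation symmetry, it is real when $D$ and $y$ are real.

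Call a family of maps, indexed by $n$ and the field, \emph{approximable} if the following holds. Given $R$ and $\eta$, one can compute a single trace polynomial that is within $\eta$ of the map in $|\cdot|$, for both fields, all large $n$, and all arguments of operator norm at most $R$. We use two closure properties.

First, substituting an approximable map into a uniformly Lipschitz argument of another approximable map preserves approximability. This is because a trace polynomial is bounded in operator norm on bounded arguments.

Second, averaging over a standard matrix in a uniformly Lipschitz argument preserves approximability. The matrix has bounded operator norm with exponentially high probability, so it suffices to average a trace polynomial. By Wick's theorem, the result is a trace polynomial in the other arguments, up to $O(1/n)$. The surviving pairings are the noncrossing pairings of $\xi$ with $\xi^*$ within each word, and they are the same in both fields \cite{redelmeier}.

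\begin{lemma}\label{lem:base}
If $\alpha\le1$, the isotropic score $S_0$ is approximable.
\end{lemma}

This follows from Lemma~\ref{lem:hormander} and the asymptotics of spherical integrals, as we show in Appendix~\ref{app:base}. Now choose $\delta$ such that $\delta^{-1/2}$ is an integer and $\delta R_0^2\le\epsilon/2$. Consider the Markov chain
\begin{equation}\label{eq:chain}
y_0=UV+\sqrt\epsilon\,\Xi_0,\qquad y_{s+\delta}=y_s+\sqrt\delta D\,\Xi_{s+\delta},
\end{equation}
driven by independent standard matrices. The density of $y_s$ is $q_s$. Given $U$ and $y_s=y$, each noise matrix used so far has independent Gaussian columns with a common covariance $\preceq I/n$. Its mean is $\sqrt\delta DC^{-1}y$, or $\sqrt\epsilon\,C^{-1}y$ for $\Xi_0$. Thus, conditionally on a bounded $y_s$, all earlier variables have bounded operator norm, with Gaussian tails at speed $n$.

\begin{lemma}\label{lem:step}
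Let $\alpha\le1$. If $S_s$ is approximable, so is $S_{s+\delta}$. Moreover, given $R$ and $\eta$, one can construct an approximable, uniformly Lipschitz map of $y$ and finitely many standard matrices whose law is within $\eta$ in $\mathcal{W}$ of that of $y_s$ given $y_{s+\delta}=y$, for $\Vert y\Vert_{\op}\le R$ and large $n$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $\Xi=\Xi_{s+\delta}$ given $y_{s+\delta}=y$. Its density is proportional to $e^{-\theta n\Vert\Xi\Vert^2}q_s(y-\sqrt\delta D\Xi)$. Define $\tilde\nu$ on the same space by replacing $q_s$ with $(q_s^{\C})^\theta$. Then
\[
-\nabla\log\tilde\nu=2\theta n\,a(\Xi),\qquad a(\Xi)=\Xi-\sqrt\delta D\,S_s^{\C}(y-\sqrt\delta D\Xi),
\]
and the derivative of $a$ has spectrum in $[1/2,3/2]$. When $-\nabla^2\log\tilde\nu\succeq\kappa I$, the log-Sobolev and Talagrand inequalities bound the squared Euclidean Wasserstein distance from any $\nu$ by $\kappa^{-2}\E_\nu\Vert\nabla\log(\nu/\tilde\nu)\Vert^2$ \cite{ov}. With $\kappa=\theta n$, this gives
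\begin{equation}\label{eq:fisher}
\mathcal{W}(\nu,\tilde\nu)^2\le2\epsilon\,\E_\nu\big|(S_s-S_s^{\C})(y-\sqrt\delta D\Xi)\big|^2 .
\end{equation}
The right side tends to zero uniformly over bounded $y$. Indeed, the two scores have the same approximants, their argument is bounded with exponentially high probability, and both satisfy $|S(z)|\le|z|/\epsilon$.

Next run the Langevin iteration $\Xi^{(j+1)}=\Xi^{(j)}-\tau a(\Xi^{(j)})+\sqrt{2\tau}\,\xi_j$ from zero, with independent standard $\xi_j$ and $\tau<1$. For a potential with these convexity and smoothness constants, \cite[Theorem 1]{dk} reads, in our normalization,
\[
\mathcal{W}(\Xi^{(j)},\tilde\nu)\le(1-\tau/2)^j\,\mathcal{W}(0,\tilde\nu)+5\sqrt{\alpha\gamma\tau}.
\]
By \eqref{eq:fisher} and the bounds on $\nu$, the initial distance has a computable bound. We can therefore choose $\tau$ and $j$ independently of $n$ to reach any accuracy. The map $\Phi=y-\sqrt\delta D\Xi^{(j)}$ is Lipschitz in $(y,\xi)$, and is approximable by the first closure property. This proves the second claim.

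Differentiating the convolution that relates $q_{s+\delta}$ to $q_s$ gives $S_{s+\delta}(y)=\E_\nu S_s(y-\sqrt\delta D\Xi)$. By the preceding estimates, this is approximated to any prescribed accuracy by $\E_\xi S_s^{\C}(\Phi)$, which is approximable by the two closure properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Take $\epsilon\le1/(2\beta R)$, $R_0^2\ge R/\beta$, and $D=((\beta G)^{-1}-\epsilon I)^{1/2}$, so that $y_1$ is the observation in \eqref{eq:channel}. Lemmas~\ref{lem:base} and \ref{lem:step} show that $S_0,S_\delta,\ldots,S_1$ are approximable. In particular, $|S_1^{\R}-S_1^{\C}|\to0$ uniformly on bounded data. Over $\C$, \eqref{eq:score} and Lemma~\ref{lem:hormander} show that the derivative of $T^{-1/2}\langle UV\rangle$ with respect to $T^{-1/2}y=\sqrt{\beta/n}\,Y$ is symmetric with spectrum in $[0,2]$. This proves \eqref{eq:lip}.

Given $y_1$, we have $\E|y_0-UV|^2=O(\epsilon)$, with a constant depending only on $(\alpha,\gamma,\beta,R)$. It thus suffices to fix a small $\epsilon$ and sample $y_0$. Run \eqref{eq:chain} backwards, replacing each of the $1/\delta$ transitions by the map of Lemma~\ref{lem:step}. The true backward chain remains bounded with exponentially high probability. Each step therefore multiplies the accumulated error by its Lipschitz constant and adds its own error. Choosing the accuracies from the last step to the first makes the total as small as desired. The composite map is approximable. Replacing it by a trace polynomial, and $D$ and $G^{\pm1/2}$ by polynomials in $G$, gives \eqref{eq:sampler}.
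\end{proof}

\section{Uncomputability in narrow $\ell$BNNs: $p>n$}\label{sec:narrow}

\subsection{Learning is undecidable}

We now show that the condition $\alpha\le1$ in Corollary~\ref{cor:limit} cannot be relaxed.

\begin{theorem}\label{thm:narrow}
Fix rationals $\lambda>\alpha>1$, $\beta>0$, and $\eta_0\in(0,1/2)$. There is an algorithm that maps each Turing machine to a teacher-student model $(\gamma,\Sigma,\Omega)$ with $\gamma<\eta_0$, such that
\begin{equation}
\limsup_{n\to\infty}e_n\le\eta_0\quad\text{if the machine halts},\qquad\liminf_{n\to\infty}e_n\ge1-\eta_0\quad\text{otherwise}.
\end{equation}
Moreover, neither $\limsup f_n$ nor $\liminf f_n$ is computable from $(\gamma,\Sigma,\Omega)$.
\end{theorem}

The mechanism is visible in \eqref{eq:scale}. In units of $n/2$, a small eigenvalue $x$ of $L$ has energy $-\log x$ from the prior, and up to $\alpha\log x$ from the determinant. For $\alpha>1$ the sum can be concave. The target-dependent term can then cancel it and leave behind a matrix-valued potential of our choosing.

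Set $\alpha'=(1+\alpha)/2$ and $\kappa=\alpha'-1>0$. Let $\halt=1$ if the machine halts and $\halt=0$ otherwise. For a matrix-valued function $M$ and a symmetric matrix $\Lambda$ with orthonormal eigenvectors $u_j$ and eigenvalues $x_j$, write
\[
M[\Lambda]=\sum_ju_j^\top M(x_j)u_j .
\]
The constants below are computed in the order $k,\eta,C,\delta,\omega,J$. We write $C_\alpha$ for computable constants depending only on $\alpha$, and $O(k\eta)$ has an absolute implied constant.

\subsection{Encoding a machine in the scale potential}

Our starting point is a consequence of the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mipre}, derived in Appendix~\ref{app:game}.

\begin{lemma}\label{lem:game}
From the machine one can compute integers $k$ and $Q$, unit vectors $v_i\in\R^k$ indexed by a finite set containing a label $\on$, and weights $w_i\ge0$ for $i\ne\on$. Given $\eta>0$, one can further compute $C$ such that the following holds for every $r\in[0,1/4]$. Put $w_{\on}=r$, $\Pi_i=v_iv_i^\top$, and $A_i=C(I-\Pi_i)-w_iI$. For all $N$ and all mutually orthogonal projections $P_i$ on $\R^k\otimes\R^N$,
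\begin{equation}\label{eq:sound}
\frac1N\sum_i\tr[(A_i\otimes I)P_i]\ge-Q-r\halt-\eta .
\end{equation}
There are also mutually orthogonal projections $P_i\preceq\Pi_i\otimes I_N$ with $N^{-1}\sum_iw_i\tr P_i\to Q+r\halt$ as $N\to\infty$.
\end{lemma}

We next arrange for different eigenvalues of the scale matrix to select different labels $i$.

\begin{lemma}\label{lem:potential}
One can compute $\delta>0$ such that, for every $\omega$ above a computable threshold, one can compute $t>0$ and a finite sum $M_\circ(x)=\sum_jS_j/(x+t_j)$, with $S_j\succeq0$ and $t_j>0$, having the following properties. For $r\in[0,1/4]$, define $c_r=\sqrt\omega+\delta r$, $g(x)=\kappa\log(1+\omega x)$, and
\[
M_r(x)=M_\circ(x)+\frac{c_rt}{x+t}\Pi_{\on},\qquad\Phi_r(x)=(g(x)-2\kappa\log\omega)I+M_r(x)-c_r\Pi_{\on}.
\]
\begin{enumerate}
\item[(a)] For each $x\ge0$ there are $i$ and $\psi\in[0,1]$ with $\Phi_r(x)\succeq\delta(\psi A_i-\eta I)$.
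\item[(b)] $\Phi_r(1)\preceq\delta\eta I$, and there are computable $x_i\ge1$ with $v_i^\top\Phi_r(x_i)v_i\le\delta(\eta-w_i)$.
\item[(c)] $\Vert M_\circ(0)\Vert_{\op}\le2\kappa\log\omega+\delta\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\ne\on$, take tent functions $\psi_i$ of height one, with peaks $x_i$ and disjoint supports in $[2,3]$. Let $A(x)=\sum_i\psi_i(x)A_i$. The functions $\int_1^2\phi(s)(x+s)^{-1}ds$ with polynomial $\phi$ are dense in $C_0[0,\infty)$. Indeed, a finite signed measure annihilating them has a Stieltjes transform that vanishes on an interval, and so is zero. By search, we find a symmetric matrix polynomial $\phi$ whose transform is uniformly within $\eta/4$ of $A$. Choose $\delta$ with $\delta\Vert\phi\Vert_{\op}\le\kappa$ on $[1,2]$. Let $M_\circ$ be a Riemann sum for
\[
\int_{1/\omega}^\omega\frac{\kappa I+\delta\phi(s)1_{[1,2]}(s)}{x+s}\,ds
\]
with uniform error at most $\delta\eta/4$. This gives (c). With $a(x)=\kappa\log(1+x/\omega)$, it also gives
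\begin{equation}\label{eq:Phi}
\Big\Vert\Phi_r(x)-\Big(a(x)I+\delta A(x)-\frac{c_rx}{x+t}\Pi_{\on}\Big)\Big\Vert_{\op}\le\frac{\delta\eta}2 .
\end{equation}
Define $t$ by
\[
\kappa\log(t/\omega)=\max_{z\ge1}\Big[\frac{c_0z}{1+z}-\kappa\log z\Big].
\]
As $\omega\to\infty$, the maximum is $c_0-O(\log c_0)$, and its maximizer $z_*$ diverges.

For large $\omega$ we have $a(t/4)\ge3c_0/4$. By concavity, $a(x)\ge3c_0x/t$ on $[0,t/4]$. By monotonicity, $a(x)\ge c_r/2$ on $[t/4,t]$. Thus $a(x)\ge c_rx/(x+t)$ on $[0,t]$, which gives (a) there. For $x\ge t$, we have $A(x)=0$, and the definition of $t$ gives $a(x)\ge c_0x/(x+t)$. The bracket in \eqref{eq:Phi} is then at least $(c_0/2)(I-\Pi_{\on})-\delta rI$, which dominates $\delta A_{\on}$ for large $\omega$.

Since $a(3)\to0$, property (b) holds at $1$ and at $x_i$ for $i\ne\on$. At $x_{\on}=tz_*$, the value of the bracket along $v_{\on}$ is $\kappa\log(1+\omega/x_{\on})-\delta rz_*/(1+z_*)$, which tends to $-\delta r$. All of these limits have explicit rates.
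\end{proof}

\subsection{Realizing the potential with a random design}

Write $M_r(x)=R_r^\top(xI+\Theta)^{-1}R_r$, with $\Theta\succ0$ diagonal and independent of $r$. We take the last entry of $\Theta$ to be $t$, and the last row of $R_r$ to be $\sqrt{c_rt}\,v_{\on}^\top$. For a large integer $J$ such that $J\alpha'/\lambda$ is an integer, set
\[
b=J^3,\qquad N=n_0/b,\qquad\gamma=\lambda/J^2,\qquad\sigma=J^{-2}.
\]
Then $m=JN$. We write $o_J$ for quantities bounded, in operator norm, by $J^{-1/2}$ times a computable constant independent of $J$ and $n$. Rescale
\[
L=\sigma\Lambda,\qquad\bar X=\sqrt{\sigma\beta/n_0}\,X,\qquad\bar B=\sqrt{n_0/(\sigma n)}\,B,\qquad H=\bar X^\top\bar X.
\]
With $\chi=\alpha/(\alpha-\alpha')$, choose the diagonal input covariance $\Sigma$ so that
\begin{equation}
\bar\Sigma\equiv\E H=\frac\omega4I_{\alpha'n}\ \oplus\ (\chi\Theta^{-1}\otimes I_N)\ \oplus\ b^{-1}I .
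\end{equation}
We call these the \emph{strong}, \emph{active}, and \emph{weak} coordinates. The teacher covariance $\Omega_r$ equals $(\sigma/\gamma)R_rR_r^\top$ on the active coordinates and vanishes elsewhere. To obtain rational matrices, round $\Theta$ and $R_r$ to accuracy $1/J$. This changes only the $o_J$ terms below.

The active block of $\bar B$ can be written as $(R_r\otimes I_N)\Xi$, where $\Xi\in\R^{kN\times m}$ has independent $\mathcal{N}(0,1/m)$ entries. Its polar decomposition is $\Xi=(I+o_J)U$, with $UU^\top=I$. For a $k\times k$ matrix $A$, put $A^\uparrow=U^\top(A\otimes I_N)U$. Equation~\eqref{eq:scale} becomes
\begin{equation}\label{eq:Zscaled}
\begin{gathered}
Z=\E_\varpi\exp\Big(-\frac n2\big(\tr\ell(\Lambda)+\mathcal{M}[\Lambda]\big)\Big),\\
\ell(x)=\frac1n\log\det(I+xH),\qquad\mathcal{M}(x)=\bar B^\top H(I+xH)^{-1}\bar B .
\end{gathered}
\end{equation}

Split $\bar X=(X_1,X_2)$ into its strong columns and the rest. Let $P$ project onto the orthogonal complement of the range of $X_1$. Outside an event of exponentially small probability, the eigenvalues $h_\mu$ of $X_1^\top X_1$ lie in $[\omega/C_\alpha,\omega]$, and
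\begin{equation}\label{eq:conc}
X_2^\top PX_2=(\Theta^{-1}\otimes I)\oplus0+o_J,\qquad X_2^\top X_2=(\chi\Theta^{-1}\otimes I)\oplus0+o_J .
\end{equation}
Also, $n^{-1}\Vert X_2\Vert^2$ is at most a constant times $1/b$. After whitening, the strong and active columns form a Gaussian matrix with aspect ratio bounded away from one. Hence, for every vector $w$,
\begin{equation}\label{eq:traintest}
\Vert w\Vert_{\bar\Sigma}^2\le C_\alpha\Vert w\Vert_H^2+o_J\Vert w\Vert^2 .
\end{equation}

Since $\bar B$ vanishes on the strong coordinates, the Woodbury identity lets us replace $H$ in $\mathcal{M}(x)$ by $X_2^\top(I+xX_1X_1^\top)^{-1}X_2$. The middle factor lies between $P$ and $P+\min\{1,C_\alpha/(\omega x)\}I$. On positive semidefinite matrices, $H\mapsto H(I+xH)^{-1}$ is monotone and $1$-Lipschitz in operator norm. Multiplying $H$ by a factor larger than one increases its value by at most that factor. Thus \eqref{eq:conc} gives, for all $x\ge0$,
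\begin{equation}\label{eq:sandwich}
M_r(x)^\uparrow-o_JI^\uparrow\preceq\mathcal{M}(x)\preceq\Big(1+C_\alpha\min\Big\{1,\frac1{\omega x}\Big\}\Big)M_r(x)^\uparrow+o_JI^\uparrow .
\end{equation}

We can now evaluate the scale average. For the teacher $\Omega_r$, let $\mathcal{F}(r,s)$ be $-(2/n)\log Z$, with $\mathcal{M}$ in \eqref{eq:Zscaled} replaced by $\tilde{\mathcal{M}}(x)=\mathcal{M}(x)+\delta s\,t(x+t)^{-1}\Pi_{\on}^\uparrow$.

\begin{lemma}\label{lem:laplace}
Let $\omega$, and then $J$, exceed computable thresholds. For large $n$ and $r,r+s\in[0,1/4]$, on the event above,
\[
\mathcal{F}(r,s)=\mathcal{F}_0+\delta N\big[(r+s)(1-\halt)+O(k\eta)\big],
\]
where $\mathcal{F}_0$ depends on $X$ but not on $r$ or $s$.
\end{lemma}

\begin{proof}
Put $r'=r+s$. As $\Vert M_r(x)\Vert_{\op}\le2\sqrt\omega$ for large $\omega$, \eqref{eq:sandwich} gives $\tilde{\mathcal{M}}(x)\succeq(M_{r'}(x)-\delta\eta I)^\uparrow$ for all $x$, and $\tilde{\mathcal{M}}(x)\preceq(M_{r'}(x)+\delta\eta I)^\uparrow$ for $x\ge1$. Define
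\[
\mathcal{R}=\tr(L-\log L-I),\qquad\mathcal{V}=\tr\ell(\Lambda)+\tilde{\mathcal{M}}[\Lambda],\qquad\mathcal{E}=\mathcal{R}+\mathcal{V}.
\]

\emph{The minimum of $\mathcal{E}$.} Let $\hat g(x)=n^{-1}\sum_\mu\log(\omega x+\omega/h_\mu)-\log(\omega x)$. Then
\[
g(x)+\log\big(1+1/(\omega x)\big)\le\hat g(x)\le g(x)+C_\alpha/(\omega x).
\]
In particular, $\hat g$ has a minimizer $x_0$ with $C_\alpha^{-1}\le\omega x_0\le C_\alpha$. The columns $X_2$ increase $\ell(x)$ by between $0$ and $x\Vert X_2\Vert^2/n$. Up to an additive constant independent of $(r,s)$, we therefore have $\mathcal{E}=\tr\hat g(\Lambda)+\tilde{\mathcal{M}}[\Lambda]$, plus a remainder between $0$ and $(\sigma+\Vert X_2\Vert^2/n)\tr\Lambda$.

Let $\Lambda_1=U\Lambda U^\top$. Since $g$ is increasing, interlacing gives $\tr\hat g(\Lambda)\ge(m-kN)\hat g(x_0)+\tr g(\Lambda_1)$. Moreover, $U(\Lambda+t'I)^{-1}U^\top\succeq(\Lambda_1+t'I)^{-1}$ for every $t'>0$. It follows that
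\[
\mathcal{E}\ge\mathcal{E}_0+Nc_{r'}+(\Phi_{r'}\otimes I)[\Lambda_1]-\delta\eta kN,
\]
where $\mathcal{E}_0$ collects the additive constant, $(m-kN)\hat g(x_0)$, and $2\kappa kN\log\omega$. Assign each eigenvector $u$ of $\Lambda_1$ to the label given by Lemma~\ref{lem:potential}(a), discarding it if $u^\top(A_i\otimes I)u\ge0$. Applying \eqref{eq:sound} to the resulting projections yields
\begin{equation}\label{eq:minE}
\mathcal{E}\ge\mathcal{E}_0+Nc_{r'}-\delta N\big(Q+r'\halt+O(k\eta)\big).
\end{equation}
Conversely, take the projections in the last sentence of Lemma~\ref{lem:game}, and set
\[
\Lambda_*=U^\top\Big(I+\sum_i(x_i-1)P_i\Big)U+x_0(I-U^\top U).
\]
The remainder at $\Lambda_*$ is $No_J$, and $\tilde{\mathcal{M}}$ vanishes on the kernel of $U$. By Lemma~\ref{lem:potential}(b), $\Lambda_*$ attains \eqref{eq:minE} up to $\delta N\,O(k\eta)$.

\emph{Fluctuations.} Use the Gibbs variational principle with trial law $\Lambda=\Lambda_*^{1/2}\tilde L\Lambda_*^{1/2}$, where $\tilde L\sim\varpi$. Its relative entropy with respect to the prior is $n/2$ times the value of $\mathcal{R}$ at $\Lambda_*$. By concavity, $\E\tr\ell(\Lambda)\le\tr\ell(\Lambda_*)$. The map $\Lambda\mapsto\tilde{\mathcal{M}}[\Lambda]$ is Lipschitz in operator norm, with constant at most $\Vert H\Vert_{\op}^2\Vert\bar B\Vert^2+\delta N/t$. Since $\E\Vert\tilde L-I\Vert_{\op}=O(\sqrt\gamma)$, we obtain $\mathcal{F}\le\mathcal{E}(\Lambda_*)+No_J$.

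For the other direction, write
\[
d\varpi=\zeta_ne^{-n\mathcal{R}/2}\det(L)^{-(m+1)/2}dL,\qquad\zeta_\nu=\frac{(\nu/2e)^{\nu m/2}}{\Gamma_m(\nu/2)},
\]
where $\Gamma_m$ is the multivariate gamma function. The bound $(\log\Gamma)'(z)\ge\log z-1/z$ gives $\partial_\nu\log\zeta_\nu\le O(m^2/\nu)$ for $\nu\ge2m$. Therefore
\[
\log\E_\varpi e^{(1-2\gamma)n\mathcal{R}/2}=\log(\zeta_n/\zeta_{2m})\le O\big(m^2\log(1/\gamma)\big).
\]
As $\mathcal{V}\ge-\delta N$, we have $\mathcal{V}\ge(1-2\gamma)(\inf\mathcal{E}-\mathcal{R})-2\gamma\delta N$. Also, $\inf\mathcal{E}\le\mathcal{E}(\Lambda_*)$ is at most a constant times $m\log J$. Hence $\mathcal{F}$ falls below $\inf\mathcal{E}$ by at most a constant times $\gamma m\log J$, which is $No_J$. Choose $J$ so that the $o_J$ terms are below $\delta\eta$, and recall that $c_{r'}=c_0+\delta r'$.
\end{proof}

\subsection{The free energy and the test error}

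\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
The models with teachers $\Omega_0$ and $\Omega_{1/4}$ have the same $\Sigma$ and $\gamma$. By Lemma~\ref{lem:laplace}, their free energies differ, for all large $n$, by
\[
\frac{\delta\lambda}{8b}\big(1-\halt+O(k\eta)\big).
\]
For small $\eta$, computing the two upper limits, or the two lower limits, would thus decide whether the machine halts.

For the test error, use the teacher $\Omega_r$ with $r=1/8$. Define
\[
\vartheta=N^{-1}\big\langle\tr[\Pi_{\on}^\uparrow\,t(\Lambda+tI)^{-1}]\big\rangle\in[0,1].
\]
The function $s\mapsto\mathcal{F}(r,s)$ is concave, with derivative $\delta N\vartheta$ at zero. Its secants at $s=\pm1/8$ give $\vartheta=1-\halt+O(k\eta)$.

We measure errors in the units of $\bar B$. The error of the zero predictor is $\chi N(c_r+\tr M_\circ(0)+o_J)$. The last $N$ active coordinates contribute $\chi N(c_r+o_J)$ to it. By Lemma~\ref{lem:potential}(c), we may take $\omega$ so large that $\tr M_\circ(0)\le\eta c_r$.

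Condition on $\Lambda$, and let $u$ be a unit eigenvector with eigenvalue $x$. The posterior mean of the coefficient vector for the output direction $u$ is the ridge estimate $w=xH(I+xH)^{-1}z$, where $z=\bar Bu$. It satisfies $\Vert w\Vert,\Vert z-w\Vert\le\Vert z\Vert$ and $\Vert w\Vert_H\le\Vert z\Vert_H$, as well as
\begin{equation}\label{eq:ridge}
\Vert z-w\Vert_H^2+\Vert w\Vert^2/x=u^\top\mathcal{M}(x)u\le u^\top\mathcal{M}(0)u=\Vert z\Vert_H^2 .
\end{equation}
Apply \eqref{eq:traintest} to $z-w$, sum over $u$, and use \eqref{eq:sandwich} and Jensen's inequality. The error of the mean predictor is then at most
\[
C_\alpha\langle\mathcal{M}[\Lambda]\rangle+No_J\le C_\alpha Nc_r(\vartheta+\eta)+No_J .
\]
If the machine halts, this gives $\limsup e_n\le C_\alpha k\eta$.

Now let $w'$ be the restriction of $w$ to the last $N$ active coordinates, on which $\bar\Sigma$ equals $\chi/t$. By \eqref{eq:ridge}, $\Vert w'\Vert^2_{\bar\Sigma}\le\chi(x/t)\Vert z\Vert_H^2$. Combining this with \eqref{eq:traintest} for $w$, we get
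\[
\Vert w'\Vert_{\bar\Sigma}^2\le C_\alpha\frac x{x+t}\,u^\top\mathcal{M}(0)u+o_J\Vert z\Vert^2 .
\]
Summing and averaging as before, this block of the mean predictor has squared $\bar\Sigma$-norm at most $C_\alpha Nc_r(1-\vartheta+\eta)+No_J$. Since $\bar\Sigma$ is diagonal, the total error is at least the error on this block. If the machine does not halt, the triangle inequality gives $\liminf e_n\ge1-C_\alpha\sqrt{k\eta}$. The integer $k$ was fixed before $\eta$, so taking $\eta$ small and $J$ large completes the proof.
\end{proof}

\section{Discussion and conclusions}

For two-layer networks at finite temperature, the joint limit proposed in \cite{zvp} admits a general solution over our teacher-student models exactly when $p\le n$. In that range, finitely many normalized traces of the data serve as order parameters at any fixed accuracy. Outside it, no formula that can be evaluated to prescribed accuracy is correct for all instances. The threshold is invisible to maximum a posteriori estimation, which is nuclear-norm-regularized regression whenever $n\ge m$ \cite{srebro}.

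Our positive result builds on Jekel's theory of convex matrix models \cite{jekel}, from which we take the notion of asymptotic approximation by trace polynomials and its closure properties. Convexity is readily available here when $n>p+m$, since $UV$ is then a block of a Wishart matrix with a log-concave density. To reach $n\ge p$, we used plurisubharmonicity, under which the term containing $m$ in \eqref{eq:phi} has no effect. The use of H\"ormander's estimate as a variance bound for invariant functions comes from work on the complex Pr\'ekopa theorem by Berndtsson \cite{berndtsson} and Cordero-Erausquin \cite{cordero}. Reversing a noising chain is the idea behind sampling by stochastic localization \cite{ems}. The steps specific to our problem are the parameterization \eqref{eq:phi} and the use of the complex score to control the real posterior along that chain.

Our negative result rests on the theorem of Ji \emph{et al.} \cite{mipre}. The graph in Appendix~\ref{app:game} extends the game graph of Man\v{c}inska, Roberson, and Varvitsiotis \cite{mrv}, for which a gap-preserving reduction was given in \cite{mss}. Undecidable thermodynamic limits are known for specially constructed quantum spin systems \cite{cubitt}, and uncomputability has recently been reported for the capacity of Gaussian communication networks \cite{capacity}. In our setting, the prior and likelihood are the standard ones, and the machine enters only through two covariance matrices and an aspect ratio.

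Several questions remain. We have not treated deeper networks or the zero-temperature limit. Theorem~\ref{thm:wide} gives neither a useful bound on the degree of $P$ nor a rate in $n$; numerical methods for spherical integrals \cite{mm} may help to make it practical. In Theorem~\ref{thm:narrow}, $\gamma$ depends on the machine, the covariances are strongly anisotropic, and the teacher is not drawn from the prior. It thus leaves room for solutions of special families with $p>n$, including the Bayes-optimal one, and does not decide whether $f_n$ and $e_n$ always converge there.

\appendices

\section{The isotropic score}\label{app:base}

Here we prove Lemma~\ref{lem:base}. Let $\Psi(y)=-(\theta n^2)^{-1}\log[q_0(y)/q_0(0)]$. Its gradient for the inner product $(A,B)=n^{-1}\re\tr A^*B$ is $2S_0$.

\subsection{Convergence of $\Psi$}

Let $A$ and $B$ be $p\times p$ self-adjoint matrices with bounded spectra and limiting spectral distributions $\mu$ and $\nu$. Guionnet and Zeitouni \cite{gz} proved that
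\[
(\theta p^2)^{-1}\log\int\etr(\theta p\,AOBO^*)\,dO\to\mathcal{I}(\mu,\nu),
\]
with the same limit for the orthogonal group ($\theta=1/2$) and the unitary group ($\theta=1$). On a fixed bounded interval, the left side is uniformly Lipschitz in the two spectral distributions for the $1$-Wasserstein distance. The convergence is therefore uniform.

Write $\mathsf{E}(\nu)=\iint\log|x-x'|\,d\nu\,d\nu$. Under the prior tilted by $\det(C)^{-\theta m}$, the spectral distribution of $UU^*$ satisfies a large deviation principle at speed $\theta n^2$ \cite[\S5.5]{hp}. Up to a constant, its rate function is
\[
\mathcal{J}(\nu)=\alpha\int\big[x-(1-\alpha)\log x+\gamma\log(x+\epsilon)\big]d\nu-\alpha^2\mathsf{E}(\nu).
\]
The eigenvectors are Haar distributed. Let $\nu'$ be the image of $\nu$ under $x\mapsto-1/(\alpha(x+\epsilon))$, and let $\mu_y$ be the spectral distribution of $yy^*$. Varadhan's lemma gives
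\begin{equation}\label{eq:psi}
\Psi(y)=\psi(\mu_y)-\psi(\mu_0)+o(1),\qquad\psi(\mu)=\min_\nu\big[\mathcal{J}(\nu)-\alpha^2\mathcal{I}(\mu,\nu')\big].
\end{equation}
This holds in both fields. It is uniform over bounded $y$, again by equicontinuity and compactness.

\subsection{Computability of $\psi$}

Only differences of $\psi$ matter, so we ignore universal additive constants. By Lipschitz continuity, it suffices to compute $\mathcal{I}$ for measures with rational step densities. For compactly supported measures of finite logarithmic energy, Matytsin's formula \cite{matytsin}, proved in \cite{gz,guionnet}, states that
\begin{equation}\label{eq:matytsin}
\begin{gathered}
2\mathcal{I}(\mu,\nu)=\int x^2d(\mu+\nu)-\mathsf{E}(\mu)-\mathsf{E}(\nu)-\min\mathcal{A}+\mathrm{const},\\
\mathcal{A}=\int_0^1\!\!\int\Big(\frac{j^2}\varrho+\frac{\pi^2}3\varrho^3\Big)dx\,dt .
\end{gathered}
\end{equation}
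The minimum is over solutions of $\partial_t\varrho+\partial_xj=0$ joining $\mu$ to $\nu$, and is attained by a compactly supported path. We enumerate bounds on $\mathcal{I}$ that converge from both sides, and stop when they are close.

For upper bounds, consider paths whose action is at most that of the displacement interpolation. They obey an explicit H\"older bound in the $2$-Wasserstein distance, so they lie in an effectively compact set of weakly continuous paths. The action is the supremum, over an enumerable dense family of compactly supported test functions $\phi_1,\phi_2$, of the computable continuous functionals
\[
2\Big[\int\phi_1\varrho\,dx\Big]_{t=0}^{t=1}+\iint\Big[\big(\pi^2\phi_2^2-2\partial_t\phi_1-(\partial_x\phi_1)^2\big)\varrho-\frac{2\pi^2}3|\phi_2|^3\Big]dx\,dt .
\]
By compactness, any strict lower bound on $\min\mathcal{A}$ is certified by finitely many of these, and a search finds the certificate.

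For lower bounds, enumerate the rational polynomial paths with positive density on a rational interval and no flux through its ends. Each gives, through \eqref{eq:matytsin}, a computable lower bound on $\mathcal{I}$ at its own endpoints. Lipschitz continuity converts this to a bound at $(\mu,\nu)$. To see that these bounds are tight, mollify the optimal path in space and time, rescale time to $[0,1]$, mix in a small uniform density, and approximate its distribution function in $C^1$ by a polynomial with the same spatial boundary values. By convexity, the action increases by at most $o(1)$. The endpoints converge to $\mu$ and $\nu$ within a fixed interval, and $-\mathsf{E}$ is lower semicontinuous there.

The minimum in \eqref{eq:psi} is treated similarly. Write $\mathcal{J}$ as the double integral of a kernel that is bounded below on $[0,\infty]^2$. Truncating the kernel from above gives computable continuous functionals on a compact space of measures, and the corresponding minima increase to $\psi$. Rational step densities give upper bounds that decrease to $\psi$.

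\subsection{Convergence of the score}

By \eqref{eq:hess} and Lemma~\ref{lem:hormander}, for real $y$ and $E$,
\begin{align*}
\Psi^{\R}(y+E)&\le\Psi^{\R}(y)+2(S_0^{\R}(y),E)+|E|^2/\epsilon,\\
\Psi^{\C}(y+E)&\ge\Psi^{\C}(y)+2(S_0^{\C}(y),E)-|E|^2/\epsilon .
\end{align*}
Take $E=\epsilon(S_0^{\C}-S_0^{\R})/2$, whose operator norm is at most $\Vert y\Vert_{\op}$. Then \eqref{eq:psi} gives $|S_0^{\C}-S_0^{\R}|\to0$ uniformly over bounded $y$. It remains to approximate the complex score.

Let $y=\sum_i\sigma_iu_iv_i^*$ be a singular value decomposition. By unitary invariance, $S_0^{\C}(y)=\sum_is_iu_iv_i^*$, with $0\le s_i\le\sigma_i/\epsilon$. Exchanging two singular values and applying the Lipschitz bound gives $|s_i-s_j|\le|\sigma_i-\sigma_j|/\epsilon$. For $\zeta>0$ and integers $a\ge1$, let $\chi_a$ be the tent function of height one and half-width $\zeta$ centered at $a\zeta$. Write $\chi_a(y)=\sum_i\chi_a(\sigma_i)u_iv_i^*$. Local averaging gives, uniformly over bounded $y$,
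\[
\bigg|S_0^{\C}(y)-\sum_a\frac{(S_0^{\C}(y),\chi_a(y))}{\zeta^2+n^{-1}\sum_i\chi_a(\sigma_i)}\,\chi_a(y)\bigg|=O(\sqrt\zeta).
\]
Here averaging costs $O(\zeta)$, and the added $\zeta^2$ costs $O(\zeta^2)$ in squared norm for each of the $O(1/\zeta)$ terms.

By the two-sided Hessian bound, each numerator is within $O(h)$ of $[\Psi^{\C}(y+h\chi_a(y))-\Psi^{\C}(y)]/(2h)$. By \eqref{eq:psi}, each coefficient is therefore uniformly close to a computable continuous function of $\mu_y$. Approximating these functions by polynomials in the moments of $\mu_y$, and each $\chi_a$ by an odd polynomial, produces the required trace polynomial. \hfill$\square$

\section{From nonlocal games to orthogonal projections}\label{app:game}

Here we prove Lemma~\ref{lem:game}. Write $\tau=N^{-1}\tr$. We use the following form of the main theorem of \cite{mipre}. From a Turing machine one can compute finite sets of questions and answers, a distribution $\pi$ on pairs of questions, and a set $\mathcal{B}$ of losing tuples. For $N\times N$ matrices $E_{qa}\succeq0$ with $\sum_aE_{qa}=I$ for every $q$, define the loss
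\[
\sum_{(q,a,q',a')\in\mathcal{B}}\pi(q,q')\,\tau(E_{qa}E_{q'a'}).
\]
If the machine halts, the loss vanishes for some $N$ and some family of projections. Otherwise, it is at least $1/2$ for every $N$ and every family. These are the perfect synchronous completeness and the soundness of \cite{mipre}, the latter specialized to maximally entangled states. By doubling $N$, the perfect family can be taken real. We discard from $\mathcal{B}$ all tuples with $\pi(q,q')=0$.

Let $Q$ be the number of questions. Form a graph whose vertices are $\on$, $\off$, and the pairs $(q,a)$ with $(q,a,q,a)\notin\mathcal{B}$. Join two distinct pairs if they share a question or form a losing tuple in either order. Join $\off$ to every other vertex. Let $k$ be the number of vertices, and choose unit vectors $v_i\in\R^k$ with inner product $1/k$ for adjacent vertices and $0$ for other distinct vertices. Such vectors exist because this Gram matrix is diagonally dominant. Set $w_{qa}=1$ and $w_{\off}=Q$.

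If the $E_i$ are projections with $E_iE_j=0$ on edges, then the $P_i=\Pi_i\otimes E_i$ are mutually orthogonal. Taking $E_{\off}=I$ and all others zero gives total weight $Q$. If the machine halts, take instead $E_{\off}=0$, $E_{\on}=I$, and direct sums of the perfect family, padded by zeros. The total weight then tends to $Q+r$. This proves the last sentence of the lemma.

To prove \eqref{eq:sound}, we may assume that its left side is negative. Then
\[
\sum_i\tau[((I-\Pi_i)\otimes I)P_i]\le Qk/C.
\]
We write $\approx$ and $\lesssim$ for relations that hold up to a computable error tending to zero as $C\to\infty$, uniformly in $N$. For matrices, the error is measured in $N^{-1/2}\Vert\cdot\Vert$. With $E_i=(v_i\otimes I)^\top P_i(v_i\otimes I)$, the last display gives $P_i\approx\Pi_i\otimes E_i$. Hence $E_i^2\approx E_i$, and $E_iE_j\approx0$ on edges. The left side of \eqref{eq:sound} is at least $-\sum_iw_i\tau(P_i)\approx-\sum_iw_i\tau(E_i)$.

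Let $E$ be the spectral projection of $E_{\off}$ for $[0,1/2]$. Then $E\approx I-E_{\off}$, and $E_i\approx EE_iE$ for $i\ne\off$. For each $q$, the matrix $F_q=\sum_aEE_{qa}E$ satisfies $F_q^2\approx F_q$, so $D_q=\max(F_q,I)^{-1/2}\approx I$. The matrices $\tilde E_{qa}=D_qEE_{qa}ED_q$ thus satisfy $\tilde E_{qa}\approx E_{qa}$, and their deficits $\Delta_q=E-\sum_a\tilde E_{qa}$ are positive semidefinite. Consequently,
\[
\sum_iw_i\tau(E_i)\lesssim Q-\sum_q\tau(\Delta_q)+r\tau(E).
\]
This proves \eqref{eq:sound} when $\halt=1$. When $\halt=0$, add each $\Delta_q$ to an arbitrary answer, which yields an admissible family on the range of $E$. Its loss, multiplied by $\tau(E)$, is $\lesssim2\sum_q\tau(\Delta_q)$. Soundness gives $\tau(E)\lesssim4\sum_q\tau(\Delta_q)$. Since $r\le1/4$, we conclude that $\sum_iw_i\tau(E_i)\lesssim Q$. \hfill$\square$

\end{document}
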